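\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Lower Bounds for the Multi-Dimensional Slope Change Problem under the $\ell_1$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope change problem asks for the best fit of $J$ time series of length $T$ by continuous piecewise-linear functions with one shared real breakpoint. Narula and Dey solve it with $O(JT)$ operations under least squares. Their bound for the $\ell_1$ loss grows as $T^9$, and they ask for a dependence on $T$ close to that of least squares. We show that, with two series and unequally spaced times, the $\ell_1$ loss can have $\Omega(T^2)$ local minima as a function of the breakpoint. If the observations carry weights, it can have $\Omega(T^4)$. The construction also encodes binary integer programs. Assume that satisfiability of CNF formulas with unbounded clause length cannot be decided exponentially faster than by exhaustive search. Then no algorithm for the $\ell_1$ problem runs in time $T^{2-\varepsilon}$, or $T^{4-\varepsilon}$ with weights, even up to factors polynomial in $J$ and in the bit length of the entries. We give a matching algorithm for the weighted problem, whose exponent is therefore exactly four under this assumption. Finally, we show that the bound $2J-2$ of Narula and Dey on the algebraic degree of the optimal breakpoint is attained for every $J\geq2$, without weights and with equally spaced times. For $J\geq4$, the optimal breakpoint need not be expressible by radicals.
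\end{abstract}

\section{Introduction}

When one event alters the trends of several signals, its time can be estimated by fitting a broken line to each signal and requiring all the lines to bend at the same \emph{breakpoint}. The $\ell_1$ loss is a standard choice for such a fit when the data contain outliers. Narula and Dey \cite{ND} prove that the optimal fit can be computed exactly in polynomial time under the $\ell_1$, $\ell_2$, and $\ell_\infty$ losses. Their operation count is linear in the number $T$ of time points for $\ell_2$, but of degree nine in $T$ for the other two losses, and they leave open whether this difference can be largely removed. We study how far their results for the $\ell_1$ loss can be improved.

\subsection{Problem formulation}

An instance consists of times $x_1<\cdots<x_T$ with $T\geq4$, observations $y_i^j$ for $i\in[T]$ and $j\in[J]$, and weights $w_i>0$. For a breakpoint $z\in[x_2,x_{T-1}]$, let
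\[
f_j(z):=\min_{\alpha,\beta,\delta\in\R}\ \sum_{i\in[T]}w_i\,\big|y_i^j-\alpha-\beta x_i-\delta(x_i-z)_+\big|,\qquad F(z):=\sum_{j\in[J]}f_j(z),
\]
where $(t)_+:=\max\{t,0\}$. We consider the problem
\begin{equation}\label{eq:problem}
\OPT:=\min\{F(z):\ z\in[x_2,x_{T-1}]\}.
\end{equation}
The \emph{unweighted} problem, in which all $w_i=1$, is the dense $\ell_1$ problem of \cite{ND}. The \emph{weighted} problem extends it to observations of unequal reliability, and the algorithm of \cite{ND} carries over to it directly. In the \emph{sparse} variant of either problem, at most $k<J$ dimensions may have $\delta\neq0$.

Each $f_j$ is continuous and piecewise \emph{linear-fractional}, that is, piecewise a ratio of two affine functions \cite[Section~3]{ND}. Its \emph{number of pieces} on an interval is the least number of subintervals in such a description. The algorithm of \cite{ND} lists $O(T^8)$ pieces of each $f_j$ between every two consecutive times, and minimizes $F$ on each cell of their common refinement.

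\subsection{Related literature}

\paragraph{Fitting with one breakpoint.} Examining the intervals between consecutive times one by one goes back to Hudson \cite{Hudson}, for a single series under least squares. For fixed $z$, the value $f_j(z)$ is that of an $\ell_1$ regression with three parameters, which takes $O(T)$ operations \cite{Zemel}. Hence $O(JT^2)$ operations suffice, even with weights, if $z$ must be an observation time. We know of no earlier superlinear lower bound for \eqref{eq:problem}, on either the number of pieces or the running time.

\paragraph{Geometric constructions.} A three-dimensional zonotope with $n$ generators can have a planar section with $\Omega(n^2)$ vertices \cite{Bern,RWZ}. In the dual form of this example, two families of heavy lines force a zigzag path that repeatedly crosses a family of light lines. Lemma~\ref{lem:compose} adapts this idea. Our unweighted example does not use it, and obtains its repetitions from the continuity constraint instead. Polygons inscribed in and circumscribed about a convex curve, as in Lemma~\ref{lem:mark}, were used to encode sets by Barequet and Har-Peled \cite{BHP}.

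\paragraph{Conditional lower bounds.} Our reduction splits the variables of an exponential-time problem into blocks, following Williams \cite{Williams}. The choice of hypothesis needs care. The 3SUM hypothesis has been refuted \cite{AVW}, and disproofs of the Exponential Time Hypothesis, and hence of its strong form for bounded clause length, have been announced (see \cite{Brunner,Kundu}). We use none of these. Our hypothesis concerns clauses of unbounded length, and it is listed in \cite{Kundu} among those not known to be ruled out.

\paragraph{Algebraic degree.} Bajaj \cite{Bajaj} used Galois groups to exclude solutions by radicals in geometric optimization. For slope changes, \cite{ND} gives a least-squares instance whose optimal breakpoint is a quadratic irrational, and an upper bound on the degree for $\ell_1$.

\section{Main complexity results}

In the theorems below, all times, observations, and weights are integers of at most $L$ bits. Since the times are distinct, $L=\Omega(\log T)$. To treat both problems at once, we set
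\[
d:=2\ \text{ for the unweighted problem},\qquad d:=4\ \text{ for the weighted problem}.
\]

\begin{definition}
The \emph{CNF-SAT hypothesis} states that there is no $\varepsilon>0$ for which satisfiability of formulas in conjunctive normal form, with $\nu$ variables and $m$ clauses of arbitrary length, can be decided in time $2^{(1-\varepsilon)\nu}\poly(\nu,m)$.
\end{definition}

\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:pieces}
For every $n\geq2$, there is an instance with $J=2$, $T=O(n)$, and $L=O(\log n)$ such that, on a single interval between consecutive times,
\begin{enumerate}
\item[(a)] $F$ has $n^d$ local minimizers that lie in distinct components of a sublevel set of $F$, and
\item[(b)] $f_1$ and $f_2$ together have at least $n^d$ pieces.
\end{enumerate}
\end{theorem}

Thus every algorithm that lists the pieces needs $\Omega(T^d)$ operations in the worst case. The next result applies to arbitrary algorithms.

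\begin{theorem}\label{thm:hard}
Let $\varepsilon\in(0,1)$, and suppose that $\OPT$ can be computed to within additive error $1$ in time $T^{d-\varepsilon}\poly(J,L)$. Then, given $C\in\{-1,0,1\}^{m\times\nu}$ and $c\in\{-\nu,\ldots,\nu\}^m$, one can decide whether $C\xi\leq c$ has a solution $\xi\in\{0,1\}^\nu$ in time $2^{(1-\varepsilon/d)\nu}\poly(\nu,m)$. In particular, the CNF-SAT hypothesis is then false. This holds even if the algorithm is given two consecutive times between which all optimal breakpoints lie.
\end{theorem}

For the weighted problem, both lower bounds are matched.

\begin{theorem}\label{thm:upper}
In the weighted problem, each $f_j$ has $O(T^4)$ pieces on $[x_2,x_{T-1}]$. Problem \eqref{eq:problem} and its sparse variant can be solved exactly, in the sense of \cite[Definition~1]{ND}, in time $T^4\poly(J,L)$. In the unweighted problem, each $f_j$ has $O(T^{10/3})$ pieces.
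\end{theorem}

For $J\geq2$, the algorithm of \cite{ND} returns a breakpoint of degree at most $2J-2$ over $\Q$. This bound cannot be lowered.

\begin{theorem}\label{thm:degree}
For every $J\geq2$, there is an unweighted instance with $T=8J$ equally spaced times whose optimal breakpoint is unique and has degree $2J-2$ over $\Q$. The Galois group of its minimal polynomial is the full symmetric group. In particular, for $J\geq4$ this breakpoint is not expressible by radicals.
\end{theorem}

Table~\ref{tab:results} collects these results. The instances behind Theorems~\ref{thm:pieces} and~\ref{thm:hard} have unequally spaced times, and those behind Theorem~\ref{thm:hard} have $J=2m+2$ dimensions.

\begin{table}[htbp]
\centering
\caption{Worst-case bounds for the $\ell_1$ loss, with $J\geq2$. Running times are up to factors $\poly(J,L)$. The lower bounds marked $*$ assume the CNF-SAT hypothesis.}
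\label{tab:results}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
& \textbf{Bound in \cite{ND}} & \textbf{Unweighted} & \textbf{Weighted}\\
\hline
Pieces of $f_j$ on $[x_2,x_{T-1}]$ & $O(T^9)$ & $\Omega(T^2)$ and $O(T^{10/3})$ & $\Theta(T^4)$\\
Exponent of $T$ in the running time & $\leq9$ & $\geq2^*$ and $\leq4$ & $\geq4^*$ and $\leq4$\\
Degree of an optimal breakpoint & $\leq2J-2$ & $2J-2$ & $2J-2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Appending zero series to a dense instance with $k$ dimensions gives a sparse instance with the same optimal value and optimal breakpoints. Hence the lower bounds extend to the sparse problem, with $k$ in the role of $J$. Theorem~\ref{thm:pieces}(a) fails for $J=1$. The pairs of lines that meet over $[x_i,x_{i+1}]$ form a union of two convex sets, and the loss is convex in the pair, so a sublevel set of $f_1$ has at most two components in this interval.
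\end{remark}

\subsection{Outline of the proofs of Theorems~\ref{thm:pieces} and~\ref{thm:hard}}

The aim is to make two series of length $O(n)$ test whether the breakpoint lies in a sumset $Z_1+\cdots+Z_d$ of sets of size $n$.

\paragraph{Step 1: clusters.} A group of observations close together in time imposes a convex cost on the slope of a line through the group. Any convex piecewise-linear cost can be obtained on a bounded range of slopes, even without weights.

\paragraph{Step 2: a quadratic term from continuity.} We put one such group far to the left of the breakpoint and one far to the right. Let $p$ and $q$ be the deviations of the two slopes from reference values. Continuity gives $q-p\approx2z$. Observations near the breakpoint add $\pm(q^2-p^2)/2$ to the loss, together with a large linear term in $z$ that cancels between two series with opposite signs.

\paragraph{Step 3: marking a set.} For a finite set $X$, we construct convex functions $G$ and $K$ such that, on a large range, $G(t)+K(p)-tp$ is nonnegative and can vanish only for $t\in X$. With $O(n)$ observations, $X$ can have $n$ elements. With weights, it can be a sumset with $n^2$ elements.

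\paragraph{Step 4: adding two marked sets.} The quadratic terms of the two series combine into exactly two products of the form $-tp$. Their total loss is therefore small only when $2z$ is near the sum of two marked sets. Several pairs of series then test whether several sumsets intersect.

\medskip
Section~\ref{sec:lower} carries out these steps. Sections~\ref{sec:upper} and~\ref{sec:degree} prove Theorems~\ref{thm:upper} and~\ref{thm:degree}.

\section{Lower Bounds: Local Minima and Running Time}\label{sec:lower}

\subsection{Preliminaries}

A \emph{cluster} of size $n\geq1$ is a list of $n$ triples $(a,b,w)$ with $0<w\leq1$, together with a constant $\kappa$. Its \emph{cost} and its \emph{profile} are
\[
c(u,p):=\sum_{(a,b,w)}w\,|b-ap-u|-\kappa,\qquad A(p):=\min_{u\in\R}c(u,p).
\]
The minimum is attained at one of the values $u=b-ap$. The cluster is \emph{unweighted} if every $w=1$.

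\begin{lemma}\label{lem:profile}
Let $\tau$ and $\rho$ be positive integers.
\begin{enumerate}
\item[(a)] A maximum of $n$ affine functions agrees on $[-\tau,\tau]$ with the profile of an unweighted cluster of size $2n+2$.
\item[(b)] If each of $P_1,P_2,P_3$ is a maximum of at most $n$ affine functions, then
\[
t\mapsto\min_{|s|\leq\rho}\big\{P_1(t-s)+P_2(t+s)+P_3(s)\big\}
\]
agrees on $[-\tau,\tau]$ with the profile of a cluster of size at most $3n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the functions be $r_1,\ldots,r_n$, and let the integer $H$ exceed all $|r_i|$ on $[-\tau,\tau]$. As the functions $b-ap$ of the cluster, take $r_i/2$ and $H+r_i/2$ for $i\in[n]$, and two copies of $-H$. For an even number of reals, the least total distance to a point is the sum of the larger half minus the sum of the smaller half. Here the larger half consists of all $H+r_i/2$ and the largest $r_i/2$. The difference is $(n+2)H+\max_ir_i$, so we set $\kappa:=(n+2)H$.

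(b) A convex piecewise-linear function is an affine function plus a positive multiple of $|\cdot-\zeta|$ for each kink $\zeta$. Hence the expression in braces is a sum of at most $3n-3$ terms $w|b-at-s|$ with $a\in\{-1,0,1\}$, plus a linear combination of $t+s$ and $s$, plus a constant. For $|t|\leq\tau$, $|s|\leq\rho$, and $H:=\tau+\rho$, we have
\[
\pm(t+s)=|t+s\pm H|-H,\qquad \pm s=|s\pm H|-H.
\]
On this box, the linear part can thus be replaced by at most two more terms of the same form.

Let $W$ be a positive integer that is at least the total weight of all these terms, and add $W|\rho-s|+W|-\rho-s|$. This is constant for $|s|\leq\rho$, and it ensures that the minimum over $s\in\R$ is attained there. Finally, replace each triple $(a,b,w)$ by $(Wa,Wb,w/W)$. The profile is unchanged, and the weights are now at most one.
\end{proof}

\subsection{From profiles to time series}

For $j\in[J]$, let $A_j$ and $A_j'$ be the profiles of clusters with costs $c_j$ and $c_j'$. Let $\sigma_j\in\{-1,1\}$ satisfy $\sum_j\sigma_j=0$, and define
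\[
E_j(p,q):=A_j(p)+A_j'(q)+\tfrac12\sigma_j(q^2-p^2).
\]
Let $n$ be the total size of the clusters, and let $T:=2(n+2J+2)$. Let $R\geq1$, $\tau\geq13JTR$, and $M\geq\tau$ be integers such that all numbers in the clusters are multiples of $1/M$ of absolute value at most $M$.

\begin{lemma}\label{lem:realize}
In time $T\poly(J,\log M)$, one can construct an instance with $T$ times and $J$ dimensions, and a number $\kappa_0$, such that $\Phi:=F/2-\kappa_0$ has the following properties.
\begin{enumerate}
\item[(a)] If $\Phi(z)\leq1$, then there are $p_j,q_j\in[-\tau,\tau]$ with $q_j-p_j=2z$ for all $j$ and $\sum_jE_j(p_j,q_j)\leq\Phi(z)+\frac1{10}$.
\item[(b)] If $p_j,q_j\in[-R,R]$ and $q_j-p_j=2z$ for all $j$, then $\Phi(z)\leq\sum_jE_j(p_j,q_j)+\frac1{10}$.
\item[(c)] One interval between consecutive times contains $[-\tau,\tau]$ and all optimal breakpoints.
\end{enumerate}
The instance is unweighted if all clusters are. Its data are multiples of $1/N$ of absolute value $O(N^2)$, for an integer $N=M^{O(1)}$ with $N\geq M$.
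\end{lemma}

\begin{proof}
Let $N$ be a sufficiently large fixed power of $M$. The notation $O^*(\cdot)$ hides factors $M^{O(1)}$ whose exponents do not depend on this choice. Let $\Delta:=2RN$ and $g_0(x):=N(N-|x|)$.

\emph{Construction.} We list $T/2$ \emph{sites}. Each has a position and a weight, and all but two have an owner $j\in[J]$ and an offset.
\begin{itemize}
\item A triple $(a,b,w)$ in the cluster of $A_j$ gives a site at $-N+a$, and a triple in the cluster of $A'_j$ gives a site at $N-a$. The site has weight $w$, owner $j$, and offset $b$.
\item Each $j$ owns two sites of weight $1$, one at $-\tau$ with offset $\sigma_j\Delta$ and one at $\tau$ with offset $-\sigma_j\Delta$.
\item Two sites of weight $1$, at $\pm2N$, have no owner.
\end{itemize}
The $i$th site gives two times, obtained by moving its position away from the origin by $(2i-1)/N$ and by $2i/N$. Both inherit its weight. All times are distinct because $T/N<1/M$. At both times $x$, the owner observes $g_0(x)$ plus the offset. Every other dimension observes $g_0(x)+\Delta$ at the first time and $g_0(x)-\Delta$ at the second.

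Let $W_j$ be the total weight of the sites that do not come from the two clusters of $j$. Let $\kappa_0$ be $\Delta\sum_jW_j$ plus the constants of all clusters. Then $2\kappa_0\leq JT\Delta+O^*(1)$.

\emph{Locating the breakpoint.} Consider fitted functions $g_1,\ldots,g_J$ with breakpoint $z$ and total loss at most $2JT\Delta$. This covers the best fit at any $z$ with $\Phi(z)\leq1$. It also covers all optimal solutions, since fitting $g_0$ in every dimension has loss at most $JT\Delta$. At every time of weight $1$,
\[
|g_j-g_0|\leq\Lambda:=3JT\Delta=6JTRN .
\]
Let $x^-<0<x^+$ be the times nearest to the origin on each side. They come from sites at $-\tau$ and $\tau$. Suppose that $z\geq x^+$. Then $g_1(x)-N(N+x)$ is affine for $x\leq x^+$. Its absolute value is at most $\Lambda$ at a time near $-2N$ and at $x^-$, and hence at most $3\Lambda$ at $x^+$. Since $g_0(x^+)-N(N+x^+)=-2Nx^+$, we get $2N\tau\leq4\Lambda$, contrary to $\tau\geq13JTR$. By symmetry, $x^-<z<x^+$, which proves (c).

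Write the left and right lines of $g_j$ as $u_j+(N+p_j)(N+x)$ and $v_j+(N+q_j)(N-x)$. At all observation times, $g_j-g_0$ then equals
\[
h_j(x):=\begin{cases}u_j+p_j(N+x),&x<0,\\ v_j+q_j(N-x),&x>0.\end{cases}
\]
Each side has two times of weight $1$ at distance at least $N$, so $|p_j|,|q_j|\leq2\Lambda/N\leq\tau-1$. The two lines meet at $z$ if and only if
\begin{equation}\label{eq:cont}
q_j-p_j=2z+\frac{(p_j+q_j)z+u_j-v_j}{N}.
\end{equation}

\emph{Expanding the loss.} Consider any fit with $x^-<z<x^+$ and $|p_j|,|q_j|\leq\tau$, and let $U:=\max_j\max\{|u_j|,|v_j|\}$. Evaluating the $h_j$ at the positions of the sites, instead of at the times, changes the loss by $O^*(1/N)$. After this change, half the loss of dimension $j$ consists of three parts. Its clusters contribute $c_j(u_j,p_j)+c_j'(v_j,q_j)$ plus their constants. A site of weight $w$ that it does not own contributes
\[
\tfrac w2\big(|\Delta-h_j|+|\Delta+h_j|\big)\geq w\Delta .
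\]
Its two sites at $\pm\tau$ contribute at least $2\Delta+\sigma_j(h_j(\tau)-h_j(-\tau))$. Both bounds are equalities if $|h_j|\leq\Delta$ at all sites. By \eqref{eq:cont},
\begin{align*}
h_j(\tau)-h_j(-\tau)&=v_j-u_j+(q_j-p_j)(N-\tau)=2Nz+(p_j+q_j)z-\tau(q_j-p_j)\\
&=2(N-\tau)z+\tfrac12(q_j^2-p_j^2)+O^*\big((1+U)/N\big).
\end{align*}
The terms $2(N-\tau)z$ cancel in the sum over $j$, because $\sum_j\sigma_j=0$. Therefore
\begin{equation}\label{eq:expand}
\tfrac12\,\text{loss}-\kappa_0\geq\sum_j\Big(c_j(u_j,p_j)+c_j'(v_j,q_j)+\tfrac12\sigma_j(q_j^2-p_j^2)\Big)+O^*\Big(\frac{1+U}{N}\Big),
\end{equation}
with equality if $|h_j|\leq\Delta$ at all sites for all $j$.

\emph{Proof of (a).} Apply \eqref{eq:expand} to the best fit at $z$. The left side is $\Phi(z)\leq1$. All weights are at least $1/M$, so the sum on the right is at least $U/M-O^*(1)$. As $N$ is large, $U=O^*(1)$. By \eqref{eq:cont}, replacing $q_j$ by $p_j+2z$ changes it by $O^*(1/N)$. This keeps it in $[-\tau,\tau]$ and changes the sum by $O^*(1/N)$. Since a cost is at least its profile, (a) follows.

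\emph{Proof of (b).} Here $|z|\leq R$. Choose $u_j,v_j=O^*(1)$ attaining $A_j(p_j)$ and $A'_j(q_j)$, and change $q_j$ by $O^*(1/N)$ so that \eqref{eq:cont} holds. At all sites, $|h_j|\leq RN+O^*(1)\leq\Delta$. Hence \eqref{eq:expand} holds with equality for this fit, and (b) follows.
\end{proof}

\subsection{Marking a set}

We say that a set has \emph{gaps at least $g$} if any two of its elements differ by at least $g$. The sets to be marked are always finite nonempty sets of integers, and $\gamma$, $\rho$, and $\tau$ are positive integers.

\begin{definition}
A pair of functions $(G,K)$ \emph{marks} $X$ with strength $\gamma$ on $[-\tau,\tau]$ if
\begin{enumerate}
\item[(M1)] $G(t)+K(p)-tp\geq\gamma\dist(t,X)$ for all $t,p\in[-\tau,\tau]$, and
\item[(M2)] $G(x)\leq x^2/2$ and $K(p)\leq xp-x^2/2$ whenever $x\in X$ and $|p-x|\leq\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:mark}
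Let $\gamma\leq\tau$, and let $X\subseteq[-\tau,\tau]$ have gaps at least $4\gamma$. Then $X$ is marked with strength $\gamma$ on $[-\tau,\tau]$ by two functions that are maxima of $O(|X|)$ affine functions.
\end{lemma}

\begin{proof}
Let $X^+:=X\cup\{\pm5\tau\}$, and let $X'$ consist of $X^+$ and the midpoints of consecutive elements of $X^+$. Then $X'$ has gaps at least $2\gamma$. Let $G$ be the maximum of the lines that interpolate $t^2/2$ at two consecutive elements of $X^+$, and let
\[
K(p):=\max_{x\in X'}\big(xp-x^2/2\big)=\tfrac12p^2-\tfrac12\dist(p,X')^2 .
\]
Property (M2) is immediate. For (M1), let $x$ be an element of $X^+$ nearest to $t$. Then $x\in X$, and $t$ lies between $x$ and an adjacent midpoint $\mu$. We have $G(t)=x^2/2+\mu(t-x)$. The convex combination of the terms of $K$ for $x$ and $\mu$ that has slope $t$ gives
\[
K(p)\geq tp-\tfrac12x^2-\tfrac12(\mu+x)(t-x).
\]
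Hence $G(t)+K(p)-tp\geq\frac12(\mu-x)(t-x)\geq\gamma|t-x|$.
\end{proof}

\subsection{Marking a sumset with weights}

\begin{lemma}\label{lem:compose}
Let $\gamma\leq\rho\leq\tau$. Let $Z\subseteq[-\rho,\rho]$ have gaps at least $4\gamma$, and let $Y\subseteq[-\tau,\tau]$ have gaps at least $40\rho$. Let $(G_Z,K_Z)$ and $(G_Y,K_Y)$ mark $Z$ and $Y$ on $[-10\tau,10\tau]$ with strengths $\gamma$ and $10\rho$, as in Lemma~\ref{lem:mark}. Then
\begin{align*}
G(t)&:=\min_{|s|\leq2\rho}\big\{\tfrac12G_Y(t-s)+\tfrac12K_Y(t+s)+G_Z(s)\big\},\\
K(p)&:=\min_{|s|\leq2\rho}\big\{\tfrac12G_Y(p-s)+\tfrac12K_Y(p+s)+K_Z(s)\big\}
\end{align*}
mark $Y+Z$ with strength $\gamma$ on $[-\tau,\tau]$.
\end{lemma}

\begin{proof}
For $y\in Y$ and $|s|\leq2\rho$, property (M2) for $Y$ gives
\[
\tfrac12G_Y(y)+\tfrac12K_Y(y+2s)\leq\tfrac12y^2+ys .
\]
Let $x=y+\zeta$ with $\zeta\in Z$. Taking $s=\zeta$ gives $G(x)\leq x^2/2$. If $|p-x|\leq\gamma$, then $s=p-y$ satisfies $|s-\zeta|\leq\gamma$ and $|s|\leq2\rho$. Hence $K(p)\leq y^2/2+ys+\zeta s-\zeta^2/2=xp-x^2/2$. This proves (M2).

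For (M1), let $s$ and $s'$ attain $G(t)$ and $K(p)$. Put $e:=\dist(t-s,Y)$ and $e':=\dist(p-s',Y)$. Using (M1) twice for $Y$ and once for $Z$, we obtain
\begin{equation}\label{eq:compose}
G(t)+K(p)-tp\geq\tfrac12(t-p)^2-\tfrac12(s-s')^2+5\rho(e+e')+\gamma\dist(s,Z).
\end{equation}
With $\omega:=(t-s)-(p-s')$, the first two terms on the right sum to
\[
\tfrac12\omega^2+\omega(s-s')\geq|\omega|\big(\tfrac12|\omega|-4\rho\big).
\]
This is nonnegative if $|\omega|\geq8\rho$. Otherwise $|\omega|\leq e+e'$. Indeed, this is the triangle inequality if $t-s$ and $p-s'$ have a common nearest point in $Y$, and if they do not, then $e+e'\geq40\rho-|\omega|\geq|\omega|$. In all cases, the two terms sum to at least $-4\rho(e+e')$. So the right side of \eqref{eq:compose} is at least $\rho e+\gamma\dist(s,Z)\geq\gamma\dist(t,Y+Z)$.
\end{proof}

\subsection{Intersections of sumsets}

Let $B\geq40$ be an integer. We call $S=Z_1+\cdots+Z_d$ a \emph{$B$-separated sumset} if each $Z_\ell$ is a nonempty subset of $\Z\cap[-B^\ell,B^\ell]$ with gaps at least $40B^{\ell-1}$.

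\begin{lemma}\label{lem:sumset}
Let $S_1,\ldots,S_m$ be $B$-separated sumsets whose summands have $n$ elements in total. In time $n\poly(m,\log(nB))$, one can construct an instance as in Lemma~\ref{lem:realize}, with $J=2m$, $T=O(n)$, $\tau\geq3B^d$, and $N=(nB)^{O(1)}$, that is unweighted if $d=2$ and satisfies
\begin{enumerate}
\item[(a)] $\Phi(z)\geq\min\big\{1,\sum_{i\in[m]}\dist(2z,S_i)\big\}-\frac1{10}$ for all $z\in[x_2,x_{T-1}]$, and
\item[(b)] $\Phi(z)\leq\frac1{10}$ whenever $2z\in S_1\cap\cdots\cap S_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R:=3B^d$. The clusters below have total size $O(n)$, with a bound that does not depend on $\tau$. We can therefore fix $\tau=O(mnR)$ with $\tau\geq13JTR$ in advance.

Consider one sumset $S=Z_1+\cdots+Z_d$. We write $S=X+Y$ and mark both summands on $[-\tau,\tau]$.
\begin{itemize}
\item For $d=2$, Lemma~\ref{lem:mark} marks $X:=Z_1$ with strength $1$ and $Y:=Z_2$ with strength $2B$.
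\item For $d=4$, Lemma~\ref{lem:compose} marks $X:=Z_1+Z_2$ with strength $1$, using $\rho=B$. It marks $Y:=Z_3+Z_4$ with strength $4B^2$, using $\rho=B^3$.
\end{itemize}
In both cases, the strength for $Y$ is at least $2|t|$ for all $t\in X$. By Lemma~\ref{lem:profile}, the functions $G_X,K_X,G_Y,K_Y$ agree on $[-\tau,\tau]$ with profiles of clusters of size $O(\sum_\ell|Z_\ell|)$, which are unweighted for $d=2$. Negating every $a$ in a cluster reflects its profile. Hence we can assign to $S$ two dimensions, with signs $+1$ and $-1$, whose functions $E_j$ on $[-\tau,\tau]^2$ are
\begin{align*}
E(p,q)&=G_Y(-p)+G_X(q)+\tfrac12(q^2-p^2),\\
E'(p,q)&=K_X(p)+K_Y(q)-\tfrac12(q^2-p^2).
\end{align*}
Write the arguments of $E$ as $(-y,t)$ and those of $E'$ as $(p,q)$. Sharing the breakpoint means $t+y=2z=q-p$. Squaring $t+p=q-y$ gives $\frac12(t^2-y^2-q^2+p^2)=-tp-yq$. Thus
\begin{equation}\label{eq:key}
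E(-y,t)+E'(p,q)=\big[G_X(t)+K_X(p)-tp\big]+\big[G_Y(y)+K_Y(q)-yq\big].
\end{equation}
By (M1), this is at least $\dist(t,X)+\dist(y,Y)\geq\dist(2z,S)$. Conversely, if $2z=t+y$ with $t\in X$ and $y\in Y$, take $p:=t$ and $q:=y+2t$. All four arguments lie in $[-R,R]$, and both brackets in \eqref{eq:key} are at most zero by (M2).

The functions supplied to Lemma~\ref{lem:profile} have coefficients and kinks in $\frac1{16}\Z$ of size $\tau^{O(1)}$. Using the same $W=\tau^{O(1)}$ in every application of its part (b), we may take $M=\tau^{O(1)}$. Lemma~\ref{lem:realize}, applied to all $2m$ dimensions, now gives (a) and (b).
\end{proof}

To obtain integer data, we multiply the times and the observations by $N$, and for $d=4$ also the weights. This rescales $z$, multiplies $F$ by $N$ or $N^2$, and gives $L=O(\log(nB))$.

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Apply Lemma~\ref{lem:sumset} to one sumset $S$, with $B:=40n$ and $Z_\ell:=40B^{\ell-1}\{0,\ldots,n-1\}$. The set $S$ consists of $n^d$ distinct multiples of $40$. For each $s\in S$, we have $\Phi(s/2)\leq\frac1{10}$ and $\Phi((s\pm1)/2)\geq\frac9{10}$, and these points lie in $[-\tau,\tau]$. This proves (a), with the sublevel set $\{\Phi\leq\frac12\}$.

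For each $s$, choose a point with $\Phi=\frac12$ in $((s-1)/2,s/2)$ and another in $(s/2,(s+1)/2)$. The function $\Phi$ is not constant between any two of these $2n^d$ points. On a cell of the common refinement of the pieces of $f_1$ and $f_2$, the function $\Phi-\frac12$ is rational with a numerator of degree at most two. So each cell contains at most two chosen points. There are thus at least $n^d$ cells, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
After adding dummy variables, we may assume that $d$ divides $\nu$. Split the variables into $d$ equal blocks, and number the assignments of each block by $a\in\{0,\ldots,n-1\}$, where $n:=2^{\nu/d}$. Let $C_{i\ell}(a)$ be the contribution of block $\ell$ under assignment $a$ to $(C\xi)_i$. Put $B:=200\nu n$ and $e_\ell(a):=200\nu B^{\ell-1}a$. For $i\in[m]$, and with $a$ ranging over all assignments, define
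\begin{align*}
Z^0_\ell&:=\{e_\ell(a)\}&&(1\leq\ell\leq d),\\
Z^i_1&:=\{e_1(a)+40(C_{i1}(a)-c_i+s):\ s=0,\ldots,2\nu\},\\
Z^i_\ell&:=\{e_\ell(a)+40C_{i\ell}(a)\}&&(2\leq\ell\leq d).
\end{align*}
All elements are multiples of $40$. Those with index $\ell$ have absolute value at most $e_\ell(n-1)+160\nu\leq B^\ell$. For $\ell\geq2$, the gaps are at least $200\nu B^{\ell-1}-80\nu\geq40B^{\ell-1}$. Hence the sumsets $S_i:=\sum_\ell Z^i_\ell$, $0\leq i\leq m$, are $B$-separated.

For $\xi\in\{0,1\}^\nu$ with blocks $a_1,\ldots,a_d$, let $e(\xi):=\sum_\ell e_\ell(a_\ell)$. These numbers are distinct multiples of $200\nu$, and they form $S_0$. For $i\in[m]$, the elements of $S_i$ are the numbers
\[
e(\xi)+40\big((C\xi)_i-c_i+s\big),\qquad s=0,\ldots,2\nu,
\]
in which the second term has absolute value at most $160\nu$. Therefore $e(\xi)\in S_i$ if and only if $(C\xi)_i\leq c_i$. The system is thus feasible if and only if $S_0\cap\cdots\cap S_m\neq\emptyset$.

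Apply Lemma~\ref{lem:sumset}. If the system is feasible, then $\min\Phi\leq\frac1{10}$. Otherwise, for every $z$, nearest points to $2z$ in $S_0,\ldots,S_m$ are integers that are not all equal. Then $\sum_i\dist(2z,S_i)\geq1$, so $\min\Phi\geq\frac9{10}$. After scaling to integers, the corresponding thresholds for $\OPT$ differ by more than $2$, so additive error $1$ distinguishes the two cases.

The instance has $J=2m+2$, $T=O(m\nu n)$, and $L=O(\nu+\log m)$. Lemma~\ref{lem:realize}(c) identifies the interval that contains its optimal breakpoints. The total time is $n^{d-\varepsilon}\poly(\nu,m)$, as claimed. Finally, a clause is a linear inequality with coefficients in $\{-1,0,1\}$.
\end{proof}

\section{Upper Bounds: Pieces and Running Time}\label{sec:upper}

Fix a dimension and omit its index. Let $a_i(z):=(1,x_i,(x_i-z)_+)^\top$. For every $\lambda\in\R^T$, weak duality gives
\begin{equation}\label{eq:dual}
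\sum_i\lambda_ia_i(z)=0\ \text{ and }\ |\lambda_i|\leq w_i\text{ for all }i\quad\Longrightarrow\quad f(z)\geq\lambda^\top y .
\end{equation}
For fixed $z$, some optimal fit interpolates three observations whose vectors $a_i(z)$ are linearly independent. This is \cite[Lemma~6(b)]{ND}, whose proof also applies with positive weights. Instead of comparing these fits in pairs, we test each one with \eqref{eq:dual}. Degeneracy is handled by the classical lexicographic perturbation \cite{Charnes}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Testing one triple.} Let $Q=\{q_1<q_2<q_3\}\subseteq[T]$. The vectors $a_q(z)$, $q\in Q$, are independent exactly when $x_{q_1}<z<x_{q_3}$. Let $I$ be $(x_{q_1},x_{q_2})$ or $(x_{q_2},x_{q_3})$. On $I$, their determinant $D(z)$ is affine and has no zero. For $i\notin Q$, write $a_i=\sum_{q\in Q}c_{iq}a_q$. The fit through $Q$ has residuals $r_i=y_i-\sum_qc_{iq}y_q$. By Cramer's rule, $Dc_{iq}$ and $Dr_i$ are affine in $z$ on each side of $x_i$.

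If each $y_h$ is replaced by $y_h+\eta^h$, then $r_i$ becomes $r_i+\eta^i-\sum_qc_{iq}\eta^q$, a nonzero polynomial in $\eta$. Let $\sigma_i(z)\in\{-1,1\}$ be its sign for small $\eta>0$. This sign is determined by the signs of $r_i$ and the three $c_{iq}$. So each $i$ contributes $O(1)$ rational points, including $x_i$, between which $\sigma_i$ and the formulas for $c_{iq}$ and $r_i$ stay fixed. These points cut $I$ into $O(T)$ open subintervals. On each of them, define
\[
\lambda_i:=w_i\sigma_i\ \ (i\notin Q),\qquad\lambda_q:=-\sum_{i\notin Q}w_i\sigma_ic_{iq}\ \ (q\in Q),\qquad\psi:=\sum_{i\notin Q}w_i\sigma_ir_i .
\]
Then $\sum_i\lambda_ia_i=0$, and $\psi=\lambda^\top y$ is the loss of the fit through $Q$. The functions $D\lambda_q$ and $D\psi$ are affine. Hence the conditions
\begin{equation}\label{eq:test}
|\lambda_q(z)|\leq w_q,\qquad q\in Q,
\end{equation}
define an interval, on which $f=\psi$ by \eqref{eq:dual}. Sorting the $O(T)$ points and updating four affine functions at each yields these intervals with $O(T\log T)$ operations.

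\emph{Covering.} Fix $z\in[x_2,x_{T-1}]$ other than the observation times and the finitely many cutting points. Take $\eta>0$ so small that, for all triples, the perturbed residuals have the signs $\sigma_i(z)$. Some optimal fit of the perturbed data interpolates an independent triple $Q$. Its other residuals are nonzero, so the subgradient condition for its optimality is exactly \eqref{eq:test}. Thus the $O(T^4)$ intervals obtained from all triples cover $[x_2,x_{T-1}]$ up to finitely many points. Since $f$ is continuous, it has $O(T^4)$ pieces. They are computed with $O(T^4\log T)$ operations on rationals of $O(L)$ bits.

\emph{Operation count.} The common refinement over all dimensions has $O(JT^4)$ cells. The procedures of \cite[Sections~3.4 and~4.3]{ND} minimize the dense or the sparse objective on one cell in time $\poly(J,L)$. Computing the best single lines and recovering the coefficients, as done there, takes $O(JT^4)$ further operations, each in time $\poly(J,L)$. The total time is $T^4\poly(J,L)$.

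\emph{The unweighted problem.} Fix $Q$, a sign vector $\sigma$, and an interval between consecutive times. The conditions $\sigma_ir_i\geq0$ and \eqref{eq:test} define one subinterval on which $f=\psi$. It therefore suffices to count the combinations that occur in the covering argument. Choose one $z$ for each combination and one $\eta$ small enough for all of them. We work with the perturbed data, in which no three points are collinear.

Two points of $Q$ lie on the same side of $z$. Let $g$ be the line through them. By symmetry, assume that they lie to the left of $z$ and that the third point $q$ lies above $g$. Every point below $g$ has $\sigma_i=-1$. For a point above $g$, let
\[
m_i(z):=\frac{x_i-z}{y_i-g(x_i)},
\]
which is affine in $z$. Then $\sigma_i=-1$ if and only if $m_i(z)>m_q(z)$. Since $\sum_i\lambda_i=0$, we have $|\sum_{i\notin Q}\sigma_i|\leq3$. For fixed $g$, the point $(z,m_q(z))$ therefore lies on one of at most four levels of the arrangement of the lines $m_i$. Here a level is the graph of the $h$th largest of these functions, for some $h$. The edge containing the point determines $q$ and $\sigma$. A level of $T$ lines has $O(T^{4/3})$ edges \cite{TKDey}, and the observation times subdivide it at most $T$ more times. Summing over the $O(T^2)$ lines $g$ gives $O(T^{10/3})$ pieces.
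\end{proof}

\section{Lower Bounds: Algebraic Degree}\label{sec:degree}

We use two classical results. By the uniform position theorem, the general hyperplane section of an irreducible nondegenerate complex projective curve has the full symmetric group as its monodromy group \cite[Chapter~III, Section~1]{ACGH}. By Hilbert's irreducibility theorem, a separable polynomial over $\Q(e_1,\ldots,e_J)$ keeps its degree and Galois group on a set of rational specializations that is dense in $\R^J$ \cite[Chapter~3]{Serre}.

Let the times be the $T=8J$ odd integers from $-(8J-1)$ to $8J-1$, with unit weights. In this section, vectors are indexed by the times.

\begin{lemma}\label{lem:pole}
For each $\pi\in\{15,23,\ldots,8J-1\}$, there is an integer series whose error $f$ satisfies
\[
f(z)\geq\varphi(z):=T-3+\frac{4T(\pi-7)z}{\pi-z}\qquad\text{for }z\in[-1,1],
\]
with equality in a neighborhood of $0$. Moreover, $f(z)>f(0)$ for $|z|>1$.
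\end{lemma}

\begin{proof}
Let $a:=-(8J-1)$ and $b:=-3$. For $z\in[-1,1]$, put $\mu:=2(\pi-7)/(\pi-z)$, and let $\omega(z)$ be the vector whose nonzero entries are
\[
\omega_a=\mu\,\frac{z-b}{b-a},\qquad\omega_b=-\mu\,\frac{z-a}{b-a},\qquad\omega_7=2,\qquad\omega_\pi=-2\,\frac{7-z}{\pi-z}.
\]
The first two entries sum to $-\mu$ and the last two to $\mu$, and each pair is orthogonal to $x-z$. So $\omega(z)$ is orthogonal to $1$, $x$, and $(x-z)_+$. Also $-2<\omega_\pi<0$ and $0<\omega_a<-\omega_b<2$. The last inequality is equivalent to $\frac{7-z}{\pi-z}>\frac{z-b}{z-a}$, which holds because $\frac{6}{8J}>\frac{4}{8J-2}$.

Split the times into consecutive blocks of four. No block has times of both signs, and $a,b,7,\pi$ lie in different blocks. Let $\chi$ equal $\pm(1,-1,-1,1)$ on each block, with the signs chosen so that $\chi_a=\chi_7=-1$ and $\chi_b=\chi_\pi=1$. Then $\chi$ is orthogonal to every function that is affine on each block. Hence $\lambda(z):=\chi+\omega(z)$ satisfies the hypothesis of \eqref{eq:dual}. Its entries outside $Q:=\{a,b,\pi\}$ are $\pm1$ and do not depend on $z$.

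Set $y_x:=2Tx_+$ for $x\in Q$, and $y_x:=2Tx_++\lambda_x$ otherwise. Then
\[
f(z)\geq\lambda(z)^\top y=T-3+2T\mu z=\varphi(z).
\]
At $z=0$, the fit through $Q$ is $2Tx_+$, and its other residuals are the $\lambda_x$. They keep their signs for $z$ near $0$, so there the fit through $Q$ has loss $\lambda(z)^\top y$.

If $|z|>1$, every fit is affine on $\{-3,-1,1\}$ or on $\{-1,1,3\}$. On either triple, the second difference of $y$ is at least $2T-4$. Hence $f(z)\geq T-2>f(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
For $j<J$, take the series of Lemma~\ref{lem:pole} with pole $\pi_j:=8j+7$. For $j=J$, reflect the first series in time, which gives the pole $\pi_J:=-15$. The corresponding functions $\varphi_j$ are strictly convex on $[-1,1]$. Multiply series $j$ by a rational $\theta_j>0$. Then
\[
\Big(\sum_j\theta_j\varphi_j\Big)'(z)=\sum_j\frac{e_j}{(z-\pi_j)^2},
\]
and the choice of $\theta$ yields any rational $e$ with $e_1,\ldots,e_{J-1}>0>e_J$.

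For some $e$ with these signs, the derivative vanishes at $0$. By strict convexity, for all $e$ in a nonempty open set it vanishes at a point $z^\star$ in the neighborhood of $0$ where the bounds of Lemma~\ref{lem:pole} are equalities. This point is the unique minimizer of $F$ on $[-1,1]$. For $|z|>1$, we have $F(z)>F(0)\geq F(z^\star)$. So $z^\star$ is the unique optimal breakpoint, and it is a root of
\[
H_e(z):=\sum_je_jP_j(z),\qquad P_j(z):=\prod_{h\neq j}(z-\pi_h)^2 .
\]

We claim that the Galois group of $H_e$ over $\Q(e)$ is the symmetric group on its $2J-2$ roots. For $J=2$, this holds because $-e_1/e_2$ is not a square in $\Q(e)$. Let $J\geq3$. The $P_j$ are linearly independent, have degree $2J-2$, and have no common root. Their ratios include $(z-\pi_j)^2/(z-\pi_1)^2$ for $j=1,2,3$. These three numerators span all quadratics, so $z$ is a rational function of the ratios. Hence $z\mapsto[P_1(z):\cdots:P_J(z)]$ is birational onto a nondegenerate curve of degree $2J-2$. The roots of $H_e$ parametrize its general hyperplane section. By uniform position, the Galois group over $\mathbb{C}(e)$, and therefore over $\Q(e)$, is the full symmetric group.

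Hilbert's theorem gives a rational $e$ in our open set for which $H_e$ has the same degree and Galois group over $\Q$. Multiplying $\theta$ by a common denominator makes the data integral. For $J\geq4$, the symmetric group on $2J-2\geq6$ letters is not solvable.
\end{proof}

\section{Conclusion}

Under the $\ell_1$ loss, two series that share a breakpoint can have $\Omega(T^2)$ local minima, and $\Omega(T^4)$ with weights. No method that lists the pieces of the error functions can therefore approach the linear dependence on $T$ achieved for least squares. Under the CNF-SAT hypothesis, the same is true of every exact algorithm that is polynomial in $J$ and $L$, and the exponent for the weighted problem is exactly four. The degree bound $2J-2$ of \cite{ND} is attained without any assumption.

We have not determined the exponent for the unweighted problem, where the worst-case number of pieces lies between $\Omega(T^2)$ and $O(T^{10/3})$. Our reduction uses clustered times, a growing number of dimensions, and inverse-polynomial relative accuracy. It therefore leaves room for faster algorithms when the times are equally spaced, when $J$ is fixed, or when a fixed relative error is acceptable.

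\end{document}
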